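# Last-Iterate Convergence from Implicit Exploration in Offloading Games with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A fog node that learns where to offload uses its current strategy, not the average of its past strategies. For the delayed exponential based (DEB) algorithm of Yang et al., only the average is known to approach a Nash equilibrium (NE) in zero-sum self-play, and exponential weights is expected to cycle. We ask whether the bias of the DEB loss estimator, which was introduced to reduce variance, can remove the cycles. The answer depends on a constant offset added to all losses, although such an offset does not change the game. With $K$ actions and an offset of order $K^{1/4}$, suitably tuned DEB converges in every zero-sum game. With high probability, its equilibrium gap is $O((\ln\ln t/t)^{1/4})$ at all times, even under adversarial delays of up to $t^{1/4}$ slots. No averaging, optimism, projection or added regularizer is used. Conversely, with an offset of smaller order, there is a game in which convergence has probability zero for every regular tuning. The exponent $1/4$ in the rate cannot be improved by such tuning, and the original coupling of step size and bias fails at every offset.

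## I. Introduction

Latency-sensitive mobile applications increasingly rely on fog nodes (FNs) near the network edge. An overloaded FN can pass tasks to its peers, but it learns the quality of a choice only when the task returns. Meanwhile, competing FNs are adapting their own choices.

Yang et al. [1] proposed the DEB algorithm for this situation. It combines exponential weights with the estimator $\ell/(p+\beta\ell)$, where $\ell$ is the observed loss, $p$ is the probability of the selected action, and $\beta$ is an implicit exploration factor. Their equilibrium analysis concerns two players in a zero-sum game and the time averages of their strategies. Such a guarantee allows the actual traffic to oscillate forever. This paper determines when the factor $\beta$ makes the strategies themselves settle.

### A. Prior Work

Implicit exploration is due to Kocák et al. [2] and Neu [3], who used it to prove regret bounds. Bistritz et al. [4] studied delayed bandit learning in games and obtained convergence of weighted averages.

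For the current strategies, the classical results are negative. Exponential weights is recurrent around an interior zero-sum equilibrium in continuous time [5] and moves away from it in discrete time [6]. Non-convergence for a class of algorithms with optimal regret was shown in [7].

Positive results under bandit feedback use algorithms designed for convergence. Cai et al. [8] combined implicit exploration with an entropy penalty and a truncated simplex, obtaining a high-probability rate $\tilde O(t^{-1/8})$. This was improved to $\tilde O(t^{-1/5})$ in [9]. Limits of general uncoupled learning were studied in [10]. Faster rates are available when the opponent's action is observed [11], and delayed gradient feedback has been handled by prediction [12].

The closest work is that of Fiegel et al. [13]. Without delays, they obtained the anytime rate $O(t^{-1/4}\ln(t/\delta))$ with probability $1-\delta$, the best published bound we know for this feedback model. They use the log-barrier both as a mirror map and as an explicit penalty, and they ask whether it is necessary. In none of these works is convergence derived from the bias of the estimator.

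### B. Contribution and Organization

The contributions are as follows.

- With an offset of order $K^{1/4}$, we prove that the DEB strategies converge at rate $O\big(t^{-1/4}(\ln\ln t+\ln(1/\delta))^{1/4}\big)$ for fixed $K$. This improves the logarithmic factors of [13], uses only the exponential update, and allows adversarial delays of $t^{1/4}$. Delays of $t^{\alpha}$ are tolerated at a slower rate for every $\alpha<1$. For binary costs, an offset independent of $K$ suffices.
- We prove that the order $K^{1/4}$ is necessary for general costs. Below it, strictly dominated actions can destabilize the unique NE.
- We prove that the coupling $\eta=2\beta$ of step size and bias used in [1] fails at every offset, and that no regular tuning of DEB has a rate exponent above $1/4$.

Controlling a residual rather than a distance is an idea of [13]. The auxiliary iterate used for delays comes from asynchronous optimization [14], and the non-convergence argument is in the spirit of [15]. All optimality statements refer to DEB, not to arbitrary algorithms.

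Section II gives the model. Sections III and IV treat the stable and unstable settings, and Section V concludes. Proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Game Model

We use the zero-sum model of [1, Sec. IV-B] and allow random costs. Two task FNs, called the row and column players, each have $K\ge2$ actions. In slot $t$ they independently draw $I_t\sim p_t$ and $J_t\sim q_t$. A cost $U_t\in[0,1]$ is then drawn from a law that depends only on $(I_t,J_t)$ and has mean $U(I_t,J_t)$. Each player observes only its own action and loss.

For an offset $B\ge0$, the losses are $B+U_t$ and $B+1-U_t$. The model of [1] has $B=0$. Multiplying all losses by a constant is equivalent to multiplying both DEB parameters by it. We therefore divide by $B+1/2$ and write the losses as

$$
\ell_t=1+x_t,\qquad \ell'_t=1-x_t,\qquad x_t=\rho(2U_t-1),\qquad \rho=\frac1{2B+1}.
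$$

Primes denote quantities of the column player.

### B. Feedback Model

Let $S_t\subseteq\{1,\dots,t-1\}$ be the slots whose feedback has reached the row player before slot $t$. The DEB strategy is

$$
p_t^i\propto\exp\Big(-\sum_{s\in S_t}\eta_s\hat\ell_s^{\,i}\Big),\qquad
\hat\ell_s^{\,i}=\frac{\ell_s\,\mathbf 1\{I_s=i\}}{p_s^i+\beta_s\ell_s}. \tag{1}
$$

Thus each task keeps the parameters of its dispatch slot. The column player uses the same rule and parameters with its own set $S'_t$.

We assume only that $S_t$ and $S'_t$ contain every $s<t-d_t$, for a deterministic bound $d_t$. Otherwise they may depend arbitrarily on the past. In particular, the delay may depend on the loss, as it does when the loss is a latency.

### C. Problem Formulation

The equilibrium gap is

$$
\operatorname{Gap}(p,q)=\max_jU(p,j)-\min_iU(i,q).
$$

It is nonnegative and vanishes exactly at the NE. We ask for which offsets and tunings $\operatorname{Gap}(p_t,q_t)\to0$ in every game, and at what rate.

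## III. Stable Setting

### A. Effect of the Bias

The mean of the estimate in (1) is

$$
g_i=\mathbb E\Big[\frac{p_i\ell}{p_i+\beta\ell}\Big]
=\mathbb E[\ell]-\beta\,\mathbb E\Big[\frac{\ell^2}{p_i+\beta\ell}\Big], \tag{2}
$$

where $\ell$ is the loss of action $i$ against $q$. The bias is the derivative in $p_i$ of $-\beta\,\mathbb E[\ell^2\ln(p_i+\beta\ell)]$. It therefore acts like a logarithmic barrier, which damps oscillations.

However, the weight $\ell^2$ of this barrier depends on the opponent's action, and this dependence can feed an oscillation. The offset determines which effect is stronger.

### B. Performance Analysis

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose that $\rho\le cK^{-1/4}$, or that $\rho\le c$ and all costs lie in $\{0,1\}$. Let $\beta_t>0$ be nonincreasing with $\beta_1=K^{-1/2}$, let $\Lambda_t\ge K$ be nondecreasing, and let $\eta_t>0$ satisfy*

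$$
\eta_t\Lambda_t\le c\beta_t^3,\qquad
\sqrt K\ln\frac{\beta_t}{\beta_{t+1}}\le c\,\eta_t\beta_t,\qquad
\sum_{t-d_t\le s<t}\eta_s\le c\beta_t^2. \tag{3}
$$

*Then, with probability at least $1-e^{-\Lambda_1}-\sum_t\eta_t\beta_te^{-\Lambda_t}$,*

$$
\operatorname{Gap}(p_t,q_t)\le 4K\beta_t/\rho\qquad\text{for all }t\ge1.
$$

*Proof.* See Appendix A.

**Corollary 1.** *Assume the condition on $\rho$ in Theorem 1, and let $\delta\in(0,1)$. In each case below there is a tuning, independent of the game and of any horizon, for which the bound holds for all $t$ with probability at least $1-\delta$.*

1. *If $d_t\le t^{1/4}$, then for an absolute constant $C$,*
$$
\operatorname{Gap}(p_t,q_t)\le \frac{CK^{9/8}}{\rho}\Big(\frac{K+\ln(1/\delta)+\ln\ln(et)}{t}\Big)^{1/4}.
$$
2. *If $d_t\le t^\alpha$ with $1/4<\alpha<1$, then $\operatorname{Gap}(p_t,q_t)\le C_{K,\alpha,\delta}\,\rho^{-1}t^{-(1-\alpha)/3}$.*

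*Proof.* See Appendix B, where the tunings are given.

The proof uses the zero-sum property only for the mean losses. Each player may therefore privately replace $U_t$ by a Bernoulli variable with mean $U_t$. With this preprocessing, an absolute constant offset suffices in every game.

## IV. Unstable Setting

### A. Game Construction

The function $p\ell/(p+\beta\ell)$ is concave in $\ell$. An action with a variable loss can thus look better to DEB than a reliable action with a smaller mean. We use this preference to drive an oscillation.

Let $K=2n+2\ge4$ and $\rho\in(0,1]$. Each player has two *main* actions, labeled $\pm1$. The row player has $2n$ *spare* actions $(k,s)$, with $1\le k\le n$ and $s=\pm1$. The column player has $2n$ identical spare actions. Put

$$
\pi=\frac8\rho,\qquad \psi=\frac{\rho^3}{1024},\qquad \Omega=\frac\rho{16},\qquad L(v)=\frac{\pi v}{\pi-v}.
$$

Let $\ell_-=L(1+\psi)$, and let $\ell_+$ take the two values $L(1-\psi\pm\rho/4)$ with equal probability. The row loss $\ell$ is given by the following table, and the column loss is $2-\ell$.

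| | main column $s'$ | spare column |
|---|---|---|
| main row $s$ | $1+\Omega ss'$ | $1-\rho/2$ |
| spare row $(k,s)$ | $\ell_+$ if $s=s'$, otherwise $\ell_-$ | $1$ |

For $|v-1|\le0.26\rho$ we have

$$
v\le L(v)\le1+\rho/2,\qquad \frac{dL}{dv}\le\frac32,\qquad \frac{d^2L}{dv^2}\ge\frac\rho4 .
$$

Hence all losses lie in $[1-\rho,1+\rho]$, and

$$
\ell_-\ge L(1)\ge1+\rho/8,\qquad \mathbb E\ell_+-\ell_-\ge8\psi-3\psi=5\psi. \tag{4}
$$

All spare actions are therefore strictly dominated. In the unique NE, each player is uniform on its main actions.

### B. Performance Analysis

**Definition 1.** A tuning is *regular* if $\eta_t=t^{-a+o(1)}$ with $0<a<1$, $\eta_{t+1}/\eta_t=1+O(1/t)$, and one of the following holds.

- *Type I:* $0\le\beta_t=O(\eta_t)$.
- *Type II:* $\beta_t=t^{-b+o(1)}$ with $0<b<a$, and $\beta_{t+1}/\beta_t=1+O(1/t)$.

This includes all power laws with $0<a<1$ and $b>0$. The anytime version $\eta_t=2\beta_t\propto t^{-1/2}$ of the tuning in [1] has type I. The tunings of Corollary 1 have type II.

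**Theorem 2.** *Consider the above game without delays.*

1. *For every type I tuning, $\mathbb P(\operatorname{Gap}(p_t,q_t)\to0)=0$.*
2. *If $K\rho^4\ge10^5$, the same holds for every regular tuning.*
3. *For every regular tuning and every $\gamma>1/4$, $\mathbb P\big(\operatorname{Gap}(p_t,q_t)=O(t^{-\gamma})\big)=0$.*

*Proof.* See Appendix C.

Together with Corollary 1, this shows that for large even $K$, the smallest offset at which a regular tuning can converge in all $K\times K$ games is $\Theta(K^{1/4})$.

## V. Conclusions

The bias of the DEB estimator can stabilize the strategies actually used in zero-sum self-play, even under adversarial delays. Among regular tunings, this requires a bias much larger than the step size and a loss offset of order $K^{1/4}$. The best rate exponent is then $1/4$.

The constants have not been optimized. The counterexample uses random costs, so the offset needed for deterministic cost matrices remains open. The collision models of [1] are not zero-sum and are not covered here.

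## Appendix A: Proof of Theorem 1

Symbols introduced in an appendix are local to it. We first fix a small absolute constant $\epsilon$, and then a much smaller $c\le\epsilon/3$. The constants in $C$, $O(\cdot)$ and $\asymp$ are absolute and depend on neither. Statements about the row player also hold for the column player.

Let $A_{ij}=\mathbb E[x\mid i,j]$. The corresponding matrix of the column player is $-A^\top$. For an interior state $(p,q,\beta)$ with $0<\beta\le K^{-1/2}$, define

$$
\theta_i=\frac{p_i}{p_i+\beta},\qquad \phi_i=1-\theta_i,\qquad \theta_0=\frac1{1+K\beta},
$$

$$
\omega_i=(1-\rho^2\phi_i^2)\frac{p_i}{\theta_i^2}=p_i+2\beta+(1-\rho^2)\frac{\beta^2}{p_i}.
$$

The integrand $f=p_i\ell/(p_i+\beta\ell)$ in (2) satisfies $|f/\theta_i-1|\le\rho$ and

$$
f-\theta_i=\frac{\theta_i^2x}{1+\phi_ix}
=\frac{p_i}{\omega_i}\Big(x-\phi_i\rho^2+\phi_i\frac{\rho^2-x^2}{1+\phi_ix}\Big). \tag{5}
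$$

Moreover, $\partial f/\partial\ln p_i=-\partial f/\partial\ln\beta=\beta f^2/p_i$.

Consider a variation $\dot p_i=p_iu_i$, $\dot q_j=q_ju'_j$, $\dot\beta=-\sigma\beta$ that preserves total probability. By (5),

$$
\omega_i\dot g_i=\beta\kappa_i(u_i+\sigma)+p_i(A\dot q)_i+p_i\phi_i(R\dot q)_i,
\qquad |\dot\omega_i|\le\omega_i(|u_i|+2|\sigma|), \tag{6}
$$

where

$$
\kappa_i=(1-\rho^2\phi_i^2)\,\mathbb E[(f/\theta_i)^2]=1+O(\epsilon),\qquad
R_{ij}=\mathbb E\Big[\frac{\rho^2-x^2}{1+\phi_ix}\,\Big|\,i,j\Big].
$$

We have $0\le R_{ij}\le2\rho^2$, and $R=0$ for binary costs. Under either hypothesis of the theorem,

$$
0\le R_{ij}\le\epsilon/\sqrt K. \tag{7}
$$

Put $\lambda=\sum_i\omega_ig_i/\sum_i\omega_i$, $r_i=g_i-\lambda$ and $\bar r=\sum_ip_ir_i$. Define

$$
\mathcal E=\sum_i\omega_ir_i^2+\sum_j\omega'_j{r'_j}^2,\qquad N^2=\|r\|_2^2+\|r'\|_2^2 .
$$

We call $\mathcal E$ the energy, and call a state *good* if $\mathcal E\le\epsilon^2\beta^2$.

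**Lemma 1.** *At a good state:*

- *(a) $\theta_i$ and $\lambda$ equal $(1+O(\epsilon))\theta_0$, and $K\beta^2/C\le\omega_i\le C$. In particular, $\mathcal E\le CN^2$ and $\omega_i|r_i|\le C\epsilon\beta$.*
- *(b) $|\bar r|\le\epsilon\beta$ and $|\bar r|\le C\sqrt{\epsilon/K}\,\|r\|_2$.*
- *(c) $0\le p_i\big(1+(Aq)_i-\lambda\big)\le3\beta$. Consequently, $\operatorname{Gap}(p,q)\le3K\beta/\rho$.*

*Proof.* Since $\omega_i\ge p_i/(4\theta_i^2)$ and $\beta\theta_i=p_i\phi_i$,

$$
|r_i|\le2\epsilon\beta\theta_i/\sqrt{p_i}=2\epsilon\phi_i\sqrt{p_i}. \tag{8}
$$

(a) Recall that $\beta\sqrt K\le1$. If $p_i\ge1/K$, then $\theta_i\ge\theta_0$ and $|r_i|\le2\epsilon\theta_i$. If $p_i\le1/K$, then $\theta_i\le\theta_0$ and $|r_i|\le2\epsilon/\sqrt K\le4\epsilon\theta_0$.

Indices of both kinds exist, and $g_i=(1+O(\epsilon))\theta_i$. The first kind gives $\lambda\ge(1-C\epsilon)\theta_0$, and the second gives $\lambda\le(1+C\epsilon)\theta_0$. Substituting in $g_i=\lambda+r_i$ proves the claim for every $\theta_i$.

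It follows that $\omega_i\asymp(p_i+\beta)(1+K\beta)\ge K\beta^2$. This expression is bounded if $K\beta<\sqrt\epsilon$. Otherwise $1-\theta_0\ge\sqrt\epsilon/2$, so

$$
p_i=\beta\theta_i/\phi_i\le2\beta\theta_0/(1-\theta_0)=2/K,
$$

and the expression is at most $2(1+K\beta)^2/K\le8$.

(b) First, $\bar r^2\le\sum_ip_ir_i^2\le\mathcal E$. Next, $\bar r=\sum_i(p_i-\tau\omega_i)r_i$ for every real $\tau$. If $K\beta\ge\sqrt\epsilon$, take $\tau=\theta_0^2$, so that $|p_i-\tau\omega_i|\le C\epsilon p_i\le C\epsilon/K$. Otherwise take $\tau=1$, so that $|p_i-\omega_i|\le\beta(2+\phi_i/\theta_i)\le C\sqrt\epsilon/K$. In both cases, apply Cauchy–Schwarz.

(c) By (2),

$$
1+(Aq)_i-g_i=\phi_i\,\mathbb E\big[\ell^2/(1+\phi_ix)\big]\in[\phi_i/2,\,2\phi_i].
$$

Add $r_i$, and use (8) and $p_i\phi_i\le\beta$. Summing the resulting inequalities gives $p^\top Aq-\min_i(Aq)_i\le3K\beta$. This quantity and its column analogue add up to $2\rho\operatorname{Gap}(p,q)$. ∎

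We now regard $\mathcal E$ as a function of $\beta$ and the log-weights $y,y'$, where $p_i\propto e^{y_i}$. Write $\partial_i=\partial/\partial y_i$ and $\partial'_j=\partial/\partial y'_j$.

**Lemma 2.** *At a good state,*

$$
-\sum_ig_i\,\partial_i\mathcal E-\sum_jg'_j\,\partial'_j\mathcal E\le-\beta N^2, \tag{9}
$$

$$
|\partial_i\mathcal E|\le C\big(\beta|r_i|+p_i\sqrt{\mathcal E}\big),\qquad
|\beta\,\partial_\beta\mathcal E|\le C\beta\sqrt K\,N. \tag{10}
$$

*Proof.* Since $\sum_i\omega_ir_i=0$, the row contribution to any derivative of $\mathcal E$ is $\sum_i(\dot\omega_ir_i^2+2\omega_ir_i\dot g_i)$.

For (9), take $u_i=\bar r-r_i$, $u'_j=\bar r'-r'_j$ and $\sigma=0$. By (6), the row contribution has four terms. Lemma 1, (7) and $\|\dot q\|_1\le2N$ bound three of them:

$$
\sum_i\dot\omega_ir_i^2\le C\epsilon\beta\|r\|_2^2,\qquad
2\beta\sum_i\kappa_ir_iu_i\le-2\beta(1-C\sqrt\epsilon)\|r\|_2^2,
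$$

$$
2\sum_ip_i\phi_ir_i(R\dot q)_i\le4\epsilon\beta N^2 .
$$

As $p_ir_i=\bar rp_i-\dot p_i$, the remaining term is

$$
2\sum_ip_ir_i(A\dot q)_i=-2\dot p^\top A\dot q+2\bar r\,p^\top A\dot q .
$$

Its first part cancels exactly against the column contribution. For the second part, $\sum_j\dot q_j=0$ and Lemma 1(b),(c) give

$$
|p^\top A\dot q|=\Big|\sum_jq_j\big(1-(A^\top p)_j-\lambda'\big)u'_j\Big|
\le3\beta\sum_j|u'_j|\le C\beta\sqrt K\,N .
$$

By Lemma 1(b), the second part is at most $C\sqrt\epsilon\,\beta N^2$. The total over both players is at most $-(2-C\sqrt\epsilon)\beta N^2$, which proves (9).

For $\partial_i\mathcal E$, take $u_k=\mathbf 1\{k=i\}-p_i$, so that $\|\dot p\|_1\le2p_i$. The row contribution has absolute value at most $C\beta|r_i|+Cp_i\beta\sum_k|r_k|$. Here $\beta\sum_k|r_k|\le C\sqrt{\mathcal E}$, because $\omega_k\ge K\beta^2/C$. The column contribution has absolute value at most $C\|\dot p\|_1\sum_jq_j|r'_j|\le Cp_i\sqrt{\mathcal E}$.

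Finally, (6) gives $|\beta\partial_\beta\mathcal E|\le2\mathcal E+C\beta\sqrt KN$, and $\mathcal E\le\epsilon\beta\sqrt{\mathcal E}\le C\beta N$. ∎

**Lemma 3.** *From a good state, decrease $y_I$, $y'_J$ and $\ln\beta$ by $h,h',\sigma\in[0,1]$, respectively. The new energy is at most $\mathcal E+\Xi$, where*

$$
\Xi=-h\,\partial_I\mathcal E-h'\partial'_J\mathcal E-\sigma\beta\,\partial_\beta\mathcal E+CW,
\qquad W=p_Ih^2+q_J{h'}^2+\sigma^2 .
$$

*Proof.* Interpolate the three changes linearly over $s\in[0,1]$. Let $G(s)$ be the energy with $\lambda,\lambda'$ frozen at their initial values. The true $\lambda,\lambda'$ minimize the two weighted sums of squares. Hence $G$ is an upper bound on the energy, with the same value and derivative at $s=0$.

Along the segment, all probabilities and $\beta$ change by bounded factors. Thus $\omega_i\theta_0^2\le Cp_i$ and $|g_i-\lambda|\le C\theta_0$ throughout. Also $u_i=-h(\mathbf 1\{i=I\}-p_I)$, so

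$$
\sum_ip_iu_i^2\le CW,\qquad |\dot u_i|\le CW,\qquad \|\dot q\|_1^2+\|\ddot q\|_1\le CW .
$$

As a function of $\ln(p_i/\beta)$, the integrand $f$ has first and second derivatives bounded in absolute value by $f$. The weight $\omega_i$ is a positive combination of $p_i$, $\beta$ and $\beta^2/p_i$. With $v_i=|u_i|+\sqrt W$, it follows that

$$
|\dot g_i|\le C\theta_0v_i,\quad |\ddot g_i|\le C\theta_0v_i^2,\quad
|\dot\omega_i|\le C\omega_iv_i,\quad |\ddot\omega_i|\le C\omega_iv_i^2 .
$$

The row part of $|\ddot G|$ is therefore at most $C\sum_ip_iv_i^2\le CW$. The column part is the same, and Taylor's theorem applies. ∎

To handle delays, let $\hat p_t$ be given by (1) with the sum taken over all $s<t$, using the estimates of the actual run. Define $\hat q_t$ likewise.

**Lemma 4.** *We always have $p_t^i\asymp\hat p_t^i$ and $\|p_t-\hat p_t\|_1\le Cc\beta_t^2$.*

*Proof.* The update $h_s=\eta_s\hat\ell_s^{\,I_s}$ satisfies $h_s\le\eta_s/\beta_s$ and $h_s\le2\eta_s/p_s^{I_s}$. By (3), the sum of $h_s$ over the window $t-d_t\le s<t$ is at most $1$.

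Hence the log-weights of $p_t$, and those of $\hat p_s$ for $s$ in this window, are within sup-distance $1$ of those of $\hat p_t$. By the same bound at time $s$, those of $p_s$ are within distance $2$. All these strategies therefore have comparable coordinates.

Along the segment between the log-weights of $\hat p_t$ and $p_t$, we obtain

$$
\|\dot p\|_1\le2\sum_sp_{I_s}h_s\le C\sum_s\eta_s\le Cc\beta_t^2,
$$

where the sums run over the window. ∎

We now prove the theorem. Put $Y_t=\mathcal E(\hat p_t,\hat q_t,\beta_t)/\beta_t^2$. Initially, (5) gives $|g_i-\theta_0|\le\theta_0^2\rho/(1-\rho)$. Since $\sum_i\omega_i\le\theta_0^{-2}$ and $\theta_0\le\beta_1$, we get $Y_1\le4\rho^2\le\epsilon^2/2$.

Suppose that $Y_t\le\epsilon^2$. Drop the time index, and let $\mathbb E_t$ denote expectation given everything before the draws of slot $t$. Apply Lemma 3 at $(\hat p,\hat q,\beta)$ with the updates of slot $t$ and $\sigma=\ln(\beta_t/\beta_{t+1})$. We have $\mathbb E_t[h\mathbf 1\{I=i\}]=\eta g_i(p,q)$ and

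$$
|g_i(p,q)-g_i(\hat p,\hat q)|\le C\,\frac{|p_i-\hat p_i|+\hat p_i\|q-\hat q\|_1}{\hat p_i+\beta}.
$$

By (10), $|\partial_i\mathcal E|\le C(\hat p_i+\beta)N$. By Lemma 4, replacing $g(p,q)$ with $g(\hat p,\hat q)$ therefore changes $\mathbb E_t\Xi$ by at most $Cc\eta\beta^2N$. By (3) and (10), the term $|\sigma\beta\partial_\beta\mathcal E|$ has the same bound.

Since $h\le C\eta/(\hat p_I+\beta)$ and $\sigma\le\eta$, we also have

$$
W\le C\eta^2/\beta,\qquad \mathbb E_tW\le CK\eta^2\le Cc\eta\beta^3 .
$$

Combining these bounds with (9) yields

$$
\mathbb E_t\Xi\le-\eta\beta N^2+Cc\eta\beta^2N+Cc\eta\beta^3\le\eta\beta^3(-Y_t/C+Cc).
$$

For the fluctuations, (10) gives $|h\,\partial_I\mathcal E|\le C\eta(|r_I|+\sqrt{\mathcal E})$. Moreover, $\mathbb E_tr_I^2\le C\mathcal E$ and $N^2\le\mathcal E/(2\beta)\le1$. Hence $|\Xi|\le C\eta$ and $\mathbb E_t\Xi^2\le C\eta^2\beta^2$.

Thus $Y_{t+1}\le Y_t+D$, where $D=(e^{2\sigma}-1)Y_t+e^{2\sigma}\Xi/\beta^2$ satisfies

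$$
\mathbb E_tD\le\eta\beta(-Y_t/C+Cc),\qquad |D|\le C\eta/\beta^2,\qquad \mathbb E_tD^2\le C\eta^2/\beta^2 .
$$

Let $\mu_t=4\Lambda_t/\epsilon^2$. By (3), $\mu_t|D|\le1$ for small $c$. Using $e^v\le1+v+v^2$ for $|v|\le1$,

$$
\mathbb E_te^{\mu_tD}\le1+\mu_t\eta\beta\big(-Y_t/C+Cc/\epsilon^2\big).
$$

Choose $c$ so that the bracket is always at most $\epsilon^2/4$, and is nonpositive when $Y_t\ge\epsilon^2/2$.

Put $Z_t=\exp\big(-\mu_t(\epsilon^2-Y_t)^+\big)$. As $\mu_t$ is nondecreasing, $Z_{t+1}\le Z_te^{\mu_tD}$ at a good state. If $Y_t\le\epsilon^2/2$, then $Z_t\le e^{-2\Lambda_t}$. At every good state we conclude that

$$
\mathbb E_tZ_{t+1}\le Z_t+\eta_t\beta_t\Lambda_te^{-2\Lambda_t}\le Z_t+\eta_t\beta_te^{-\Lambda_t}.
$$

At the first state that is not good, $Z_t=1$. By optional stopping, such a state occurs with probability at most $e^{-\Lambda_1}+\sum_t\eta_t\beta_te^{-\Lambda_t}$. Outside this event, Lemmas 1(c) and 4 give, for all $t$,

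$$
\operatorname{Gap}(p_t,q_t)\le3K\beta_t/\rho+Cc\beta_t^2\le4K\beta_t/\rho. \qquad∎
$$

## Appendix B: Proof of Corollary 1

In both cases put $\bar t=t+t_0-1$ and $\eta_t=\sqrt K/(c\,\bar t\beta_t)$. The second condition in (3) becomes $\ln(\beta_t/\beta_{t+1})\le1/\bar t$, which holds for both choices below. When $d_t\le\bar t/2$, the sum in the third condition is at most $2d_t\eta_t$.

For part 1, take

$$
\Lambda_1=\frac4c\Big(K+\ln\frac1\delta\Big),\qquad t_0=\frac{K^{5/2}\Lambda_1}{c^2},
$$

$$
\Lambda_t=\Lambda_1+2\ln\ln\frac{e\bar t}{t_0},\qquad
\beta_t=\Big(\frac{\sqrt K\Lambda_t}{c^2\,\bar t}\Big)^{1/4}.
$$

Then $\beta_t$ decreases from $K^{-1/2}$, and the first condition holds with equality. The third holds because

$$
2\bar t^{1/4}\eta_t=c\beta_t^2\cdot2K^{1/8}c^{-1/2}\Lambda_t^{-3/4}\le c\beta_t^2 .
$$

Since $\sum_t1/\big(\bar t\ln^2(e\bar t/t_0)\big)\le2$, the failure probability is at most $3\sqrt Ke^{-\Lambda_1}/c\le\delta$. The stated bound follows from $\bar t/t_0\le t\le\bar t$.

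For part 2, take

$$
\beta_t=K^{-1/2}(\bar t/t_0)^{-(1-\alpha)/3},\qquad
\Lambda_t=c^2K^{-5/2}t_0\,(\bar t/t_0)^{(4\alpha-1)/3}.
$$

The first condition again holds with equality, and $2\bar t^\alpha\eta_t/\beta_t^2=2K^2t_0^{\alpha-1}/c$. For sufficiently large $t_0=t_0(K,\alpha,\delta)$, all hypotheses of Theorem 1 hold and its failure probability is at most $\delta$. ∎

## Appendix C: Proof of Theorem 2

Here the positive constants $c,C$ may depend on the game and the tuning. Write $\Delta F_t=F_{t+1}-F_t$. We start with a criterion for non-convergence.

**Lemma 5.** *Let $F_t$, $M_t\ge0$ and events $\mathcal U_t$ be determined before slot $t$. Suppose that for all large $t$, on $\mathcal U_t$,*

$$
|F_t|\le C,\qquad |\Delta F_t|\le C\eta_t,\qquad \mathbb E_t\Delta F_t\ge c\eta_t(\eta_t+M_t),
$$

$$
\mathbb E_t(\Delta F_t)^2\le C\eta_t^2(F_t+CM_t+\eta_t).
$$

*Then the event that $\mathcal U_t$ holds for all large $t$ and $F_t\to0$ has probability zero.*

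*Proof.* Fix a large $t_1$, work on $\mathcal U_{t_1}$, and stop at the first later time $\tau$ at which $\mathcal U_t$ fails. It suffices to show that $\mathbb P(\tau=\infty,\,F_t\to0)=0$.

If $\sum_t\eta_t^2=\infty$, the drift bound and the boundedness of the stopped process give $\mathbb P(\tau=\infty)=0$.

Otherwise, for $\varepsilon>0$ let $\sigma_t=\varepsilon+\sum_{s\ge t}\eta_s^2$. By regularity, this sum is at least a constant times $t\eta_t^2$. Hence $\eta_t/\sigma_{t+1}\to0$ uniformly in $\varepsilon$, and $\sigma_t\le2\sigma_{t+1}$ for large $t$. Put

$$
\vartheta=\frac1{2C},\qquad Z_t=\sigma_t^{-c\vartheta/2}\exp(-\vartheta F_t/\sigma_t).
$$

Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain before $\tau$

$$
\begin{aligned}
\ln\mathbb E_t\frac{Z_{t+1}}{Z_t}
&\le\frac{c\vartheta\eta_t^2}{2\sigma_{t+1}}-\frac{\vartheta\eta_t^2F_t}{\sigma_t\sigma_{t+1}}
-\frac{c\vartheta\eta_t(\eta_t+M_t)}{\sigma_{t+1}}
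+\frac{\vartheta\eta_t^2(F_t+CM_t+\eta_t)}{\sigma_t\sigma_{t+1}}\\
&=\frac{\vartheta\eta_t}{\sigma_{t+1}}\Big(-\frac c2\eta_t-cM_t+\frac{\eta_t}{\sigma_t}(CM_t+\eta_t)\Big)\le0 .
\end{aligned}
$$

The stopped $Z_t$ is thus a nonnegative supermartingale, with initial value bounded independently of $\varepsilon$. On $\{\tau=\infty,\,F_t\to0\}$ it tends to $\varepsilon^{-c\vartheta/2}$. Apply Fatou's lemma and let $\varepsilon\to0$. ∎

Let $P,Q$ be the total probabilities of the two players' spare actions, and put

$$
w=\tfrac12\ln\frac{p_+}{p_-},\quad w'=\tfrac12\ln\frac{q_+}{q_-},\quad
V=w^2+{w'}^2,\quad H=\ln\cosh w+\ln\cosh w'.
$$

Since the NE is unique, the event $\mathcal C=\{\operatorname{Gap}(p_t,q_t)\to0\}$ is the event that $V,P,Q\to0$.

Near the NE and for large $t$, we have $H\asymp V$, $|\Delta w|+|\Delta w'|\le C\eta$ and $\mathbb E_t(\Delta w)^2\ge c\eta^2$. Local strong convexity of $H$ gives, for some $c_1>0$,

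$$
\mathbb E_t\Delta H\ge\tanh w\;\mathbb E_t\Delta w+\tanh w'\;\mathbb E_t\Delta w'+c_1\eta^2,
\qquad |\Delta H|\le C\eta(\sqrt V+\eta). \tag{11}
$$

**Type I tunings.** Put $M=P+Q$, and let $\mathcal U_t$ be the event $|w|,|w'|,M\le\epsilon_1$. By (2),

$$
\mathbb E_t\Delta w=\eta\big(-\Omega\tanh w'+O(M+\eta)\big),\qquad
\mathbb E_t\Delta w'=\eta\big(\Omega\tanh w+O(M+\eta)\big).
$$

Hence (11) gives $\mathbb E_t\Delta H\ge c_1\eta^2-C\epsilon_1\eta(M+\eta)$.

When row action $i$ is drawn, let $D=p_i(1-e^{-\eta\hat\ell^{\,i}})$. Then $\Delta P=PD/(1-D)$ if $i$ is main, and $\Delta P=-(1-P)D/(1-D)$ if $i$ is spare. The inequalities $h/(1+h)\le1-e^{-h}\le h$ give

$$
D\le\eta\ell,\qquad
p_iD\ge\frac{\eta\ell p_i^2}{p_i+(\beta+\eta)\ell}\ge\eta\ell p_i-C\eta^2 .
$$

For both players, main actions have mean loss at most $1+C\epsilon_1$, and spare actions have mean loss at least $1+\rho/8-C\epsilon_1$. Therefore, for small $\epsilon_1$,

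$$
\mathbb E_t\Delta M\le-c\eta M+C\eta^2,\qquad |\Delta M|\le C\eta,\qquad \mathbb E_t(\Delta M)^2\le C\eta^2M .
$$

Choose $\epsilon$ small, and then $\epsilon_1$ smaller. The process $F=H-\epsilon M$ satisfies the hypotheses of Lemma 5 and tends to zero on $\mathcal C$. This proves part 1, and also parts 2 and 3 for type I.

**Type II tunings.** We first determine the probabilities of the spare actions. Put

$$
G_\pm(v)=\mathbb E\frac{v\ell_\pm}{v+\ell_\pm},\qquad G=\frac{G_++G_-}2 .
$$

The map $L$ is the inverse of $\ell\mapsto\pi\ell/(\pi+\ell)$. Thus $G_\pm(\pi)=1\mp\psi$ and $G(\pi)=1$.

**Lemma 6.** *Almost surely on $\mathcal C$, we have $p_t^i/\beta_t\to\pi$ for every spare row $i$, and $q_t^j/\beta_t\to\pi':=1+2/\rho$ for every spare column $j$.*

*Proof.* The process $v_t=\ln\big(p_t^i/(2\beta_tp_t^+)\big)$ has increments $\eta_t(\hat\ell_t^{\,+}-\hat\ell_t^{\,i})+O(1/t)$. Each estimate is at most $1/\beta_t$ and has mean at most $2$. The martingale part of $v_t$ therefore has increments bounded by $C\eta_t/\beta_t$ and conditional variances at most $C\eta_t^2/\beta_t$.

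Divide large times into blocks on which $\sum\eta_s\in[1,2]$. A block starting at $t$ ends before $2t$. Freedman's inequality [16] states that a martingale with increments bounded by $D$ and total conditional variance at most $\Sigma$ deviates by $\varepsilon$ with probability at most $2\exp(-\varepsilon^2/(2\Sigma+2D\varepsilon))$.

On this block, the bound is at most $2\exp(-c_\varepsilon\beta_t/\eta_t)$, which is summable because $b<a$. By Borel–Cantelli, the maximal martingale deviation within a block tends to zero almost surely.

On $\mathcal C$, the drift of $v_t$ is $\eta_t(1-G(e^{v_t})+o(1))$, and $G$ is strictly increasing. Over any late interval on which $v_t>\ln\pi+\varepsilon$, the change of $v_t$ is therefore at most $-c_\varepsilon\sum\eta_s+o(1)$. Such an interval must end, and $v_t$ can rise only by $o(1)$ during it. Since the increments tend to zero, $\limsup v_t\le\ln\pi+\varepsilon$.

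The lower bound is symmetric. For a spare column, replace $G(v)$ by $v(1+\rho/2)/(v+1+\rho/2)$, which equals $1$ at $\pi'$. ∎

Write the spare probabilities as $p_{(k,s)}=\beta\pi_ke^{s\xi_k}$ and $q_j=\beta\pi'_j$, and let $z=(w,w',\xi_1,\dots,\xi_n)$. Let $\mathcal U_t$ be the event that $|z|$, all $|\pi_k-\pi|$ and all $|\pi'_j-\pi'|$ are at most $\epsilon_1$. By Lemma 6, almost surely on $\mathcal C$, this event holds eventually and $z\to0$. Below, $o(1)$ denotes a quantity that is uniformly small on $\mathcal U_t$ when $\epsilon_1$ is small and $t$ is large.

The vector $\mathbb E_t\Delta z/\eta$ is a smooth function of $(z,(\pi_k),(\pi'_j),\beta)$, including at $\beta=0$. It is odd in $z$, because reversing all signs preserves the game. Expanding (2) first in $\beta$ and then in $z$ gives

$$
\begin{aligned}
\mathbb E_t\Delta w/\eta&=-\Omega\tanh w'+\beta\big(-2mw+e_1w'+o(1)|z|\big),\\
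\mathbb E_t\Delta w'/\eta&=\Omega\tanh w+\beta\Big(-2mw'+e_2w+2\mu\pi\sum_k\xi_k+o(1)|z|\Big),\\
\mathbb E_t\Delta\xi_k/\eta&=-\nu\xi_k+\psi w'+o(1)|z|.
\end{aligned} \tag{12}
$$

The constants $e_1,e_2$ will not matter. The others are

$$
m=1+\Omega^2,\qquad \mu=\frac{\mathbb E\ell_+-\ell_-}2,\qquad
\nu=\pi\frac{dG}{dv}(\pi)=\frac{1+\psi^2+\rho^2/32}{\pi}.
$$

The terms with $m$ come from the bias $-\beta\,\mathbb E[\ell^2]/p_\pm$ and its column analogue. The term with $\mu$ is the linear part of $\mu\sum_k(p_{(k,+)}-p_{(k,-)})$. The coefficient of $w'$ in the last line is $(G_-(\pi)-G_+(\pi))/2=\psi$.

Put

$$
\kappa=\frac{\psi\nu}{\nu^2+\Omega^2},\qquad \zeta_k=\xi_k-\kappa\Big(w'-\frac\Omega\nu w\Big),\qquad \chi=n\mu\pi\kappa-2m .
$$

Then $\mathbb E_t\Delta\zeta_k/\eta=-\nu\zeta_k+o(1)|z|$ and $|z|^2\asymp V+|\zeta|^2$. Substituting (12) in (11), the terms with $\Omega\tanh w\tanh w'$ cancel, and

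$$
\mathbb E_t\Delta H\ge\eta\beta\big(\chi V+\Psi+o(1)|z|^2\big)+c_1\eta^2,
$$

where $\Psi$ is a fixed linear combination of $w^2-{w'}^2$, $ww'$ and the products $w'\zeta_k$.

We remove $\Psi$ by a quadratic correction. Let $\mathcal D$ denote differentiation along $\dot w=-\Omega w'$, $\dot w'=\Omega w$, $\dot\zeta=-\nu\zeta$. Then

$$
\mathcal D(ww')=\Omega(w^2-{w'}^2),\qquad \mathcal D(w^2)=-2\Omega ww',
$$

$$
\mathcal D\big((\nu w'+\Omega w)\zeta_k\big)=-(\nu^2+\Omega^2)w'\zeta_k .
$$

Hence some linear combination $S$ of the three types of form on the left satisfies $\mathcal DS=-\Psi$. Define

$$
F_t=H+\beta_t\big(S-\epsilon|\zeta|^2\big),\qquad M_t=\beta_t|\zeta|^2 .
$$

The bounds on the estimates used in Lemma 6 give

$$
|\Delta z|\le C\eta/\beta,\qquad \mathbb E_t|\Delta z|\le C\eta,\qquad \mathbb E_t|\Delta z|^2\le C\eta^2/\beta. \tag{13}
$$

Apart from the first-order drift of the correction, three terms enter $\mathbb E_t\Delta(F-H)$.

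- Every monomial of $S$ contains $w$ or $w'$, whose increments are $O(\eta)$. The second-order term of $\beta S$ is therefore $O(\beta\eta^2)$.
- The second-order term of $-\epsilon\beta|\zeta|^2$ is at least $-C\epsilon\eta^2$.
- The change of $\beta_t$ contributes $O(1/t)(\beta|z|^2+\eta^2)$, and $1/t=o(\eta_t)$.

Consequently,

$$
\mathbb E_t\Delta F\ge\eta\beta\big(\chi V+2\epsilon\nu|\zeta|^2+o(1)|z|^2\big)+(c_1-C\epsilon+o(1))\eta^2 .
$$

Fixing $\epsilon$ small, and then taking $\epsilon_1$ small, gives for large $t$

$$
\mathbb E_t\Delta F\ge(\chi+o(1))\eta\beta V+c\eta(\eta+M). \tag{14}
$$

For the fluctuations, we have

$$
|\Delta(F-H)|\le C\beta\big(|z||\Delta z|+|\Delta z|^2+|z|^2/t\big).
$$

With (11) and (13), this gives $|\Delta F|\le C\eta$ and $\mathbb E_t(\Delta F)^2\le C\eta^2(V+M+\eta)$. Also $|F|\le C(V+M)$ and $V\le C(F+CM)$. Thus all hypotheses of Lemma 5 hold whenever the first term in (14) is nonnegative or is $o(\eta^2)$.

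*Part 2.* By (4), $\mu\ge2\psi$. Since $2\Omega\le\nu\le1.1/\pi$, we have $\kappa\ge0.7\psi\pi$. Hence

$$
\mu\pi\kappa\ge1.4(\psi\pi)^2\ge\rho^4/12000 .
$$

As $n\ge K/4$ and $2m<2.01$, the assumption $K\rho^4\ge10^5$ gives $\chi>0$. Lemma 5 then shows that $\mathbb P(\mathcal C)=0$.

*Part 3.* Suppose that $\operatorname{Gap}(p_t,q_t)=O(t^{-\gamma})$ with positive probability. The gap is a convex piecewise linear function on a polytope and has a unique zero. It is therefore at least a constant times the distance to that zero. On the supposed event, $\sqrt V+P=O(t^{-\gamma})$, and Lemma 6 forces $b\ge\gamma$.

Choose $\gamma_1\in(1/4,\gamma)$, and add the condition $V\le t^{-2\gamma_1}$ to $\mathcal U_t$. If $a<b+2\gamma_1$, then $\eta\beta V=o(\eta^2)$, and Lemma 5 gives a contradiction.

Otherwise $a+b\ge2b+2\gamma_1>1$, so $\sum_t\eta_t\beta_t<\infty$. By (14) and $V\le C(F+CM)$, there is a constant $C_2>0$ such that for large $t$,

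$$
\mathbb E_tF_{t+1}\ge(1-C_2\eta_t\beta_t)F_t+c\eta_t(\eta_t+M_t).
$$

For a large $t_1$, let $\Pi_t=\prod_{t_1\le s<t}(1-C_2\eta_s\beta_s)^{-1}$, which increases to a finite limit. The process $\Pi_tF_t$ has the drift required by Lemma 5. Its increment is $\Pi_{t+1}\Delta F_t+O(\eta_t\beta_t)F_t$, so the other hypotheses hold as well. Since $\Pi_tF_t\to0$ on the supposed event, we again reach a contradiction. ∎
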